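# Oracle Properties of Linear Model Clustering over Networks: Sharp Thresholds from the Cluster Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Liu and Zhu proved selection consistency and asymptotic normality for linear model clustering on a fixed network, as the local sample size diverges. We let the network grow and determine how much data each property needs. Let $K$ be the number of nodes, $b$ the number of nodes on cluster boundaries, $\rho$ the signal-to-noise ratio of one node, and $J$ its testing exponent. We consider a fixed number of clusters made of large connected regions, an arbitrary graph, and errors with finite variance. One distributed estimator recovers every membership if $J-\log b\to\infty$, however large $K$ is. It is asymptotically equivalent to oracle least squares if $\rho(1+K/b^2)\to\infty$, which allows one sample per node. In the worst case over graphs, the first condition is necessary up to an additive $\frac12\log\log b$, and the second is necessary as stated.

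## 1 Introduction

We study a connected network $G=(V,E)$ of $K$ nodes, in which node $i$ stores $n$ observations
$$
y_{ij}=w_{z_i}^\top x_{ij}+\varepsilon_{ij},\qquad j=1,\dots,n. \tag{1}
$$
The labels $z_i\in[S]$, the distinct coefficients $w_1,\dots,w_S\in\mathbb R^d$ and the number $S\ge2$ of clusters are unknown. The errors have known variance $\sigma^2$, and $N=Kn$. The nodes must learn the labels and coefficients by exchanging messages along edges.

Zhang, Liu and Zhu (2019) solve this problem with an adaptive fused lasso on a minimum spanning tree (MST). Their Theorem 1 gives two *oracle properties*, selection consistency and asymptotic normality, when $n\to\infty$ with the network and coefficients fixed.

A sensor field is often in the opposite regime: it has many nodes, each with little data. Then some local estimates are misleading, and for $n<d$ none is identified. Without help from the graph, labeling every node requires a signal of order $\log K$ at each node. Yet only a few sensors may lie where two clusters meet. This leads to our question: *How much local data do the oracle properties require when the network is large and its clusters have a short boundary?*

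We answer it with three contributions.

- *Selection consistency independent of the network size.* The threshold is $\log b$, with the optimal constant. When $b$ is bounded, any diverging local signal suffices.
- *Oracle normality with uninformative nodes.* The exact condition is $\rho(1+K/b^2)\to\infty$. For fixed coefficients, $n=1$ suffices when $b=o(\sqrt K)$.
- *A distributed repair algorithm.* We remove all errors from noisy node labels on any graph, provided the error rate is $o(1/b)$ and the connected regions are not too small.

All proofs appear in the supplementary material after the references.

## 2 Related work

Fusion penalties on networks were developed by Hallac et al. (2015) and Li and Sang (2019). Wang et al. (2022) treat general M-estimation on a graph, with nonsingular local problems. Chen and Mukherjee (2026) obtain pooled normality in semiparametric tasks by first proving exact recovery. Armacki et al. (2022) obtain oracle rates when $n$ is at least of the order of the largest cluster.

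For panel data, Bonhomme and Manresa (2015) and Su et al. (2016) derive oracle laws from accurate classification. Dzemski and Okui (2020) allow some misclassified units but assume $n\gg\log K$. For Gaussian mixtures in fixed dimension, the exact recovery threshold is $\rho=(8+o(1))\log K$ (Chen and Yang, 2021; Ndaoud, 2022). This corresponds to $b=K$ below.

On general graphs, Yu et al. (2022) bound the number of mislabeled nodes for two clusters by a multiple of $|\partial|\log K/\rho$. Here $|\partial|\ge1$ is the cut weighted by effective resistance. They do not assume connected clusters, and their bound gives exact recovery only when $\rho\gtrsim|\partial|\log K$. Several of these papers cover general losses, growing dimension or small clusters, which we do not.

The closest work is Zhang, Liu and Zhu (2019). We strengthen their Theorem 1 in four respects, with a different estimator:

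1. The network may grow at any speed, and the coefficients may approach each other.
2. The local designs may be singular.
3. Each oracle property has its own explicit threshold.
4. Both thresholds come with lower bounds.

Our tools have the following origins.

- Padilla et al. (2018) use a data-independent spanning tree for denoising.
- The use of $2S-1$ independent observations to resolve $S$ mixture components appears in Rabani et al. (2014) and Vandermeulen and Scott (2019). We combine it with orthogonality and cross-fitting, as in Chernozhukov et al. (2018).
- Our finite-variance exponent and its extremal two-point laws come from Nishiyama's (2020) Hellinger bound. The quadratic test is in the spirit of Catoni (2012), and the rounding step is Le Cam's discretization device.
- The repair step uses Borůvka phases (Gallager et al., 1983). It is related to region merging (Nock and Nielsen, 2004) and union-find decoding (Delfosse and Nickerson, 2021). Its analysis refines the count of connected sets in Fomin and Villanger (2012).
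- The normality lower bound combines random paths (Arias-Castro et al., 2008) with a square-root sparsity barrier of the kind found by Cai and Guo (2017).

## 3 Model and problem statement

Let $C_s=\{i:z_i=s\}$, assumed nonempty. A *region* is a connected component of the subgraph induced by a cluster. A *boundary node* is a node with a neighbor in another cluster.

All limits are along a sequence of instances. The graph, $K$, $n$, $b$, $\Delta$, the labels, the coefficients and the distributions may vary. The quantities $d,S,\sigma,c,R,\lambda,\Lambda$ are fixed and positive, and $\Delta$ is bounded.

**Assumption 1.** Every region has at least $cK$ nodes. There are at most $b$ boundary nodes, where $2\le b\le K$. For $s\neq t$, we have $0<\Delta\le\|w_s-w_t\|\le R\Delta$.

For a fixed network and fixed coefficients, this always holds with $c=1/K$ and $b=K$. On a tree, the region condition allows $b=O(1)$. Define
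$$
\rho=\frac{n\Delta^2}{\sigma^2},\qquad \omega=\rho\Big(1+\frac K{b^2}\Big).
$$
Let $X_i$ and $y_i$ be the design matrix and response vector of node $i$. Our benchmark is the estimator that knows the labels:
$$
\hat w_s^{\rm or}=\Sigma_s^{-1}\sum_{i\in C_s}X_i^\top y_i,\qquad \Sigma_s=\sum_{i\in C_s}X_i^\top X_i .
$$

**Remark 1.** An MST built from local estimates cannot avoid the factor $\log K$. Take a cycle divided into two equal arcs, with $d=1$, $x_{ij}=1$ and Gaussian errors. In units of $\sigma/\sqrt n$, the two inter-cluster edges have weight $\sqrt\rho+O_p(1)$. The heaviest intra-cluster edge has weight $(2+o_p(1))\sqrt{\log K}$.

If $K\to\infty$ and $\rho\le3\log K$, the MST therefore omits an intra-cluster edge with probability tending to one. No deletion of tree edges then produces the true partition. Our estimator recovers it whenever $\rho\to\infty$.

## 4 Problem reformulation: a tree-block approach

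Fix a rooted spanning tree of $G$, chosen without the data, and an integer $\ell\ge1$. We form blocks from the leaves upward.

Each node $v$ receives from each child a pending set of fewer than $\ell$ nodes. It accumulates these sets one at a time and closes a block whenever the total reaches at least $\ell$. It then adds itself to the remainder. The result becomes a block if it has $\ell$ nodes, and otherwise becomes the pending set of $v$. The root's pending set is left over.

**Lemma 1.** *Every block has between $\ell$ and $2\ell-1$ nodes, and fewer than $\ell$ nodes are left over. At most $b$ blocks meet more than one cluster, and none does if $\ell=1$.*

Call a block *pure* if it lies in one cluster and *mixed* otherwise. Let $v_B$ be the minimum-norm least-squares estimate from block $B$.

The *pilot step* uses a radius $r$, and starts with all blocks unmarked. While the unmarked blocks contain at least $cK/2$ nodes, draw one of these nodes uniformly. Record its block's estimate as a new center, and mark every block whose estimate is within $r$ of that center. This produces $\hat S$ centers, collected in $\theta^0$.

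We require the tuning parameters to satisfy
$$
r\le\Delta/2,\qquad n\ell r^2\to\infty,\qquad(\ell-1)\,b\sqrt{\rho/K}\to0. \tag{2}
$$
If $\omega\to\infty$, one valid choice is $r=\Delta/2$ and $\ell=\lceil\omega^{1/4}/\rho\rceil$. Indeed, $\ell\rho\ge\omega^{1/4}$. If $\ell\ge2$, then $\rho<\omega^{1/4}$, so the last expression in (2) is at most $\omega^{1/4}/(\omega-\omega^{1/4})^{1/2}$.

## 5 Statistical model: an interpolation-based approach

**Assumption 2.**

(a) The errors are independent of each other and of the covariates. They have mean zero and variance $\sigma^2$, and their squares are uniformly integrable.

(b) The covariates are independent, and may be deterministic. They satisfy $\mathbb E X_i^\top X_i\succeq\lambda nI_d$. Almost surely, $X_i^\top X_i\preceq\Lambda nI_d$ and $\|x_{ij}\|^2\le L(n)$, for a fixed function $L$ with $L(n)/n\to0$ as $n\to\infty$.

Part (a) holds for i.i.d. errors from any fixed centered law of variance $\sigma^2$. Part (b) allows $n<d$.

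**Coefficients.** Assign each observation independently and uniformly to one of $M=2\hat S-1$ folds. Let $A_{Bk}$ and $v_{Bk}$ be the Gram matrix and least-squares estimate of fold $k$ in block $B$. Call $B$ *regular* if $A_{Bk}\succeq\frac{\lambda n\ell}{2M}I_d$ for every $k$.

For each $s$ and $k$, fix a two-to-one map $t_{sk}$ from $[M]\setminus\{k\}$ onto $[\hat S]\setminus\{s\}$. Given centers $\theta=(\theta_s)$, put
$$
h_{st}(v;\theta)=\frac{\langle v-\theta_t,\theta_s-\theta_t\rangle}{\|\theta_s-\theta_t\|^2},\qquad
\pi_{Bks}(\theta)=\prod_{l\ne k}h_{s,t_{sk}(l)}(v_{Bl};\theta).
$$
Summing over regular blocks and all folds, define
$$
\Phi_s(\theta)=\Big(\sum_{B,k}\pi_{Bks}(\theta)A_{Bk}\Big)^{-1}\sum_{B,k}\pi_{Bks}(\theta)A_{Bk}v_{Bk}. \tag{3}
$$
Iterate $\theta^{\tau+1}=\Phi(\theta^\tau)$, leaving the centers unchanged if (3) is undefined. The estimator is $\hat w=\theta^T$, where $T=\lceil\log_2\log_2N\rceil+1$.

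At the true centers, the weight of a pure regular block is an unbiased estimate of its membership indicator. Its mean has a double zero at every other cluster, so errors in the centers cause only second-order bias.

**Memberships.** Define
$$
\varphi(a)=\tfrac12\log(1+a^2),\qquad g_a(u)=\frac{2+a^2+2au+a^2u^2/(1+a^2)}{2\sqrt{1+a^2}}. \tag{4}
$$
If the errors are known to be Gaussian, we may instead use
$$
\varphi(a)=a^2/2,\qquad g_a(u)=e^{au}. \tag{5}
$$
Let $\theta$ be $\hat w$ rounded coordinatewise to multiples of $N^{-1/2}$. For $s\ne t$, node $i$ computes
$$
e_i(s,t)=\prod_{j=1}^n g_{a_j}(u_j),\qquad a_j=\frac{x_{ij}^\top(\theta_t-\theta_s)}{2\sigma},\qquad u_j=\frac{y_{ij}-x_{ij}^\top(\theta_s+\theta_t)/2}{\sigma}. \tag{6}
$$
Its *raw label* is the smallest $s$ with $e_i(s,t)<1$ for all $t\ne s$, or $1$ if there is none. The repair step of Section 6 turns the raw labels into final labels $\hat z$.

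The testing exponent is
$$
J=\min_i\min_{t\ne z_i}\Big\{-\log\mathbb E\exp\Big[-\sum_{j}\varphi\Big(\frac{x_{ij}^\top(w_t-w_{z_i})}{2\sigma}\Big)\Big]\Big\}.
$$
For deterministic designs and choice (5), it equals $\min_{i,t\ne z_i}\|X_i(w_t-w_{z_i})\|^2/(8\sigma^2)$. The inequalities $\varphi(a)\le a^2/2$ and $1-e^{-\varphi(a)}\ge a^2/(2+2a^2)$ give
$$
\frac{\lambda\rho}{8+2L(n)R^2\Delta^2/\sigma^2}\le J\le\frac{\Lambda R^2\rho}{8}. \tag{7}
$$
Thus $J\asymp\rho$ for bounded covariates.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\rho(1+K/b^2)\to\infty$, and choose $\ell,r$ as in (2). Then $\mathbb P(\hat S=S)\to1$, and the following hold after relabeling the estimated clusters.*

*i) (Selection consistency) If $J-\log b\to\infty$, then $\mathbb P(\hat z_i=z_i\text{ for all }i)\to1$.*

*ii) (Asymptotic normality) Without any further condition, $\sqrt N(\hat w_s-\hat w_s^{\rm or})\to0$ in probability for each $s$, and*
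$$
\big(\Sigma_s^{1/2}(\hat w_s-w_s)\big)_{s\le S}\ \xrightarrow{d}\ \mathcal N(0,\sigma^2I_{Sd}). \tag{8}
$$

By (7), the condition in i) already implies $\rho(1+K/b^2)\to\infty$. For fixed coefficients, bounded covariates and $K\to\infty$, the sufficient conditions are:

| Boundary size | Selection consistency | Oracle normality |
|---|---|---|
| $b=O(1)$ | $n\to\infty$ at any speed | every $n\ge1$ |
| $b\asymp K^\alpha$, $0<\alpha<\frac12$ | $J-\alpha\log K\to\infty$ | every $n\ge1$ |
| $b\asymp K^\alpha$, $\frac12\le\alpha\le1$ | $J-\alpha\log K\to\infty$ | $n\to\infty$ at any speed |

**Remark 2.** Consider the fixed-network setting of Zhang, Liu and Zhu, with the usual requirement $\max\|x_{ij}\|^2=o(n)$. Both conclusions hold there with $\ell=1$, $r=n^{-1/4}$, $c=1/K$ and $b=K$.

Their theorem also selects the individual coordinates in which neighbors differ. Thresholding the coordinates of $\hat w_s-\hat w_t$ at $N^{-1/4}$ recovers this pattern on every edge, by i) and ii). Least squares under the selected equalities then equals the corresponding oracle estimator with probability tending to one.

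## 6 Repair algorithm: a Borůvka-based distributed approach

When $b\ll K$, many raw labels can be wrong, and wrong nodes can disconnect a region. The repair step uses $b$ and an integer lower bound $m$ on the region sizes.

An *atom* is a connected component of the graph formed by edges whose ends have equal raw labels. An atom $A$ is *exposed* if more than $b+|A|$ nodes outside $A$ are adjacent to it.

Keep all edges inside atoms and all edges touching exposed atoms. The resulting components are the initial *fragments*. The label of a fragment is always its most frequent raw label, with ties broken arbitrarily.

For each $h=0,1,\dots$ with $2^h<m$, run one phase:

1. Every fragment with fewer than $\min(2^{h+1},m)$ nodes chooses an adjacent fragment, preferring one with its own label.
2. All chosen pairs are merged simultaneously, and the fragment labels are recomputed.

Finally, each node takes the label of its fragment.

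**Theorem 2.** *Let $G$ be any connected graph, with any number of clusters. Suppose that there are at most $b$ boundary nodes, $b\ge2$, and every region has at least $m$ nodes. Suppose the raw labels are independent and each is wrong with probability at most $p$. Then all repaired labels are correct with probability at least*
$$
1-C_0bp-K(C_0bp)^{m/2},
$$
*where $C_0$ is an absolute constant.*

In particular, $bp\to0$ and $m\ge\log K$ suffice. No bound on the degrees is needed.

> **Algorithm 1.** Distributed clustering with tree blocks and label repair.
> 1. Build a spanning tree and its blocks.
> 2. Compute $\hat S$ and $\theta^0$ by the pilot step.
> 3. Apply (3) $T$ times to obtain $\hat w$.
> 4. Compute the raw labels from (6).
> 5. Repair them with $m=\lceil cK\rceil$ to obtain $\hat z$.

Each tree edge carries the statistics of at most one block. Each pilot draw or update takes a constant number of passes over the tree. Given the tree, and on the event $\hat S=S$, the coefficients therefore cost $O(K\log\log N)$ messages of $O(Sd^2)$ numbers. Tree construction and repair cost $O(|E|\log K)$ messages of $O(S)$ integers.

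## 7 Optimality of the thresholds

The lower bounds apply to all estimators, including centralized ones.

**Theorem 3.** *Let $K\to\infty$, and let $(n,\Delta,b)$ be any sequence with $\Delta$ bounded and $2\le b\le K$. Consider the instances satisfying Assumptions 1 and 2 with $d=1$, $S=2$, $x_{ij}=1$, $\sigma=1$, $c=1/10$ and $R=2$.*

*i) Let $J=n\varphi(\Delta/2)$, and suppose $J\le\log b-\frac12\log\log b+O(1)$. There are graphs on which every estimator has worst-case probability of a wrong partition bounded away from zero. The errors can be taken bounded for choice (4) and Gaussian for choice (5).*

*ii) Suppose $\rho(1+K/b^2)$ does not tend to infinity. There are graphs on which no estimator satisfies (8), up to relabeling, along every sequence of instances with Gaussian errors.*

These statements concern the worst graph with given $K$ and $b$. A particular graph may be easier. The bounded errors in i) have laws that depend on the cluster, as Assumption 2 permits.

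## 8 Conclusion

The cluster boundary governs both oracle properties. Selection consistency has threshold $\log b$, which we located within an additive $\frac12\log\log b$. Oracle normality is attainable on all graphs exactly when $\rho(1+K/b^2)\to\infty$.

Theorem 1 keeps $d$ and $S$ fixed, assumes large regions and comparable separations, and uses bounds on $b,\Delta,c,\lambda$ for tuning. Theorem 2 already allows many small regions. Extending the coefficient estimator to that setting, and tuning it from the data, remain open here.

## Supplementary material

### A Proof of Lemma 1

The size bounds follow from the construction. By induction, a nonempty pending set is connected and contains the node that sends it. Hence $B\cup\{v\}$ is connected when $B$ is formed at $v$.

If $B$ is mixed, this connected set contains an inter-cluster edge, and at least one end of the edge is in $B$. So every mixed block contains a boundary node. The blocks are disjoint, so at most $b$ are mixed. For $\ell=1$ they are singletons. ∎

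### B Proof of Theorem 2

Call a node *correct* or *wrong* according to its raw label. A connected subset $U$ of a region $H$, containing $k$ wrong nodes, is *admissible* if:

- (A1) every correct node of $H$ adjacent to a correct node of $U$ belongs to $U$;
- (A2) the wrong nodes of $U$ have at most $(b+1)k$ neighbors in $H\setminus U$ in total.

**Lemma 2.** *Let $p\le1/8$ and $C_1=30\cdot4^6$. Fix a node $u$ and $k\ge1$. The probability that $u$ lies in an admissible set with exactly $k$ wrong nodes and at most $6k$ nodes is at most $(C_1bp)^k/b$.*

*Proof.* Suppose $U\subseteq H$ is such a set. Let $W\subseteq U$ be an inclusion-minimal connected set containing $u$ and all wrong nodes of $U$.

Explore $W$ using a queue that initially contains $u$, which counts as inspected. When a node leaves the queue, it inspects its uninspected neighbors in $H$ in a fixed order. Those belonging to $W$ become its children and enter the queue. This produces a spanning tree of $W$. By minimality, every childless node other than $u$ is wrong.

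Record the inspections in two strings.

- An inspection by a correct node adds one of four symbols to $\alpha$. The symbol says whether the inspected node is in $W$ and whether it is wrong.
- An inspection by a wrong node adds a blank to $\beta$ if the inspected node is outside $W$. Otherwise it adds one of two symbols, saying whether that node is wrong.

Let $j$ be the number of nodes recorded in $\alpha$ as wrong and outside $W$. By (A1), all other nodes recorded in $\alpha$ lie in $U$. Thus $\alpha$ has length at most $6k+j$. By (A2), $\beta$ has length at most $6k+(b+1)k\le5bk$.

Next, $\beta$ has at most $k-1$ nonblank entries. These entries correspond to tree edges with a wrong parent. Map each such edge to a wrong node of least depth in the subtree below it. The map is injective, because the edge is the first one on the path to that node from its nearest wrong proper ancestor. A wrong node of least depth in the whole tree is not in the image.

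Pad the strings to lengths $6k+j$ and $5bk$, using blanks for $\beta$. The search can be replayed from the padded strings, since it stops when the queue is empty. Each pair that can occur therefore determines $k+j$ distinct nodes, all of which must be wrong. This has probability at most $p^{k+j}$.

The number of choices for $\beta$ is at most
$$
\sum_{i<k}\binom{5bk}{i}2^i\le(10b)^{k-1}\sum_{i<k}\frac{k^i}{i!}\le3^k(10b)^{k-1}.
$$
The required probability is consequently at most
$$
\sum_{j\ge0}4^{6k+j}\,3^k(10b)^{k-1}p^{k+j}\le(C_1bp)^k/b. \qquad∎
$$

**A good event.** Take $C_0=4C_1$. We may assume $C_0bp\le1$, since otherwise the theorem is trivial. Consider four events:

- (E1) All boundary nodes are correct.
- (E2) No atom containing a boundary node is exposed.
- (E3) In every admissible set containing a boundary node, fewer than one sixth of the nodes are wrong.
- (E4) In every admissible set of at least $m$ nodes, fewer than half are wrong.

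Event (E1) fails with probability at most $bp$. Summing Lemma 2 over boundary nodes and $k\ge1$ bounds the failure probability of (E3) by $2C_1bp$. Summing over all nodes and $k\ge m/2$ bounds that of (E4) by $K(C_1bp)^{m/2}$.

On (E1), the ends of each inter-cluster edge have different raw labels. So every atom lies in one region, and is entirely correct or entirely wrong.

Let $A\subseteq H$ be the atom of a boundary node $u$. Its neighbors outside $H$ are boundary nodes, so there are at most $b$ of them. If $A$ is exposed, it therefore has $j>|A|$ neighbors in $H\setminus A$, all wrong. A search of $A$ from $u$ inspects fewer than $2j$ nodes of $H$. Recording which are wrong gives a binary string, padded to length $2j$, that determines these $j$ nodes. Hence the probability that (E1) holds and (E2) fails is at most $b\sum_{j\ge1}(4p)^j\le8bp$.

These bounds sum to at most the claimed failure probability. Assume from now on that all four events hold.

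**The initial fragments.** By (E1) and (E2), no inter-cluster edge is kept. Thus every initial fragment lies in one region.

Moreover, every connected union $U$ of initial fragments within a region is admissible. Adjacent correct nodes of a region share an atom, which gives (A1). The $k$ wrong nodes of $U$ form at most $k$ whole atoms. An exposed atom has all its neighbors in $U$, and any other atom $A$ has at most $b+|A|$ outside neighbors. Summing gives (A2).

**The phases.** By induction, all fragments have at least $2^h$ nodes at the start of phase $h$, and at least $\min(2^{h+1},m)$ at its end. We show that if they lie within regions at the start, no choice crosses between regions.

Let $F$ be a fragment that makes a choice. If $F$ contains no boundary node, all its adjacent fragments lie in its region.

Otherwise, $F$ has its true label by (E3). Since $|F|<m$, it has an adjacent fragment $F'$ in the same region, and $|F|<2^{h+1}\le2|F'|$. By (E3), the number of wrong nodes in $F\cup F'$ is less than
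$$
(|F|+|F'|)/6<|F'|/2.
$$
So $F'$ also has its true label, and $F$ has a neighbor with its own label.

Any adjacent fragment in another region contains a boundary node. By (E3) it has its true label, which differs from that of $F$. Thus $F$ chooses within its own region.

At the end, every fragment lies in one region, is admissible, and has at least $m$ nodes. By (E4) its label is correct. ∎

### C Proof of Theorem 1

Write $\eta=(K\rho)^{-1/2}$ and $\nu=(\ell\rho)^{-1/2}$, so that $\Delta\eta=\sigma/\sqrt N$. We have $\eta\to0$ because $\omega\le K\rho$, and $\nu\to0$ by (2). The letter $C$ denotes constants depending only on the fixed quantities.

By Lemma 1 and (2), the number of nodes that are left over or lie in mixed blocks is at most
$$
5(\ell-1)b=o(K\eta). \tag{9}
$$
In particular, $\ell\le K$ eventually. Also $n\ell\to\infty$, since $r$ is bounded. Considering subsequences with $n$ bounded or diverging shows that $L(n)/(n\ell)\to0$.

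**Step 1: Gram matrices.** Generate the folds from independent uniform variables drawn in advance. On $\{\hat S=S\}$, they coincide with a data-independent assignment to $M=2S-1$ folds, which we analyze.

Let $A$ be the Gram matrix of one fold on a fixed set of $q$ nodes. Independence gives
$$
\mathbb EA\succeq\frac{\lambda nq}{M}I_d,\qquad \mathbb E\|A-\mathbb EA\|_F^2\le\sum\mathbb E\|x_{ij}\|^4\le L(n)\,d\Lambda nq.
$$
By Chebyshev's inequality, $\lambda_{\min}(A)<\lambda nq/(2M)$ has probability at most $CL(n)/(nq)$. The same calculation with $M=1$ applies to the full Gram matrix.

By Markov's inequality, irregular blocks therefore contain $o_p(K)$ nodes. Also $\Sigma_s\succeq\frac{c\lambda N}{2}I_d$ with probability tending to one.

**Step 2: The pilot.** Choose $r'$ with $(n\ell)^{-1/2}\ll r'\ll r$. Call a block *good* if it is pure and $v_B$ is within $r'$ of its true coefficient. By Step 1 and Chebyshev's inequality, a pure block fails to be good with probability at most
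$$
\frac{CL(n)}{n\ell}+\frac{C}{n\ell r'^2}=o(1).
$$
With (9), this shows that only $o_p(K)$ nodes lie outside good blocks.

Each draw is uniform on at least $cK/2$ nodes. So, with probability tending to one, none of the first $S$ draws falls outside a good block.

A good center from cluster $s$ marks all good blocks of that cluster, since $2r'\le r$. It marks no other good block, since $\Delta-2r'>r$. Before $S$ good draws, at least $cK-o_p(K)$ nodes remain in unmarked blocks. After them, only $o_p(K)$ remain.

Thus $\mathbb P(\hat S=S)\to1$. After relabeling, $\delta(\theta^0)=o_p(1)$, where
$$
\delta(\theta)=\max_s\|\theta_s-w_s\|/\Delta.
$$

**Step 3: One update.** All bounds in this step are uniform over $\delta=\delta(\theta)\le1/4$ and over the finitely many choices of the maps $t_{sk}$. They therefore apply to data-dependent centers.

Write $\Phi_s(\theta)-w_s=\Delta Q_s^{-1}F_s$, where
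$$
Q_s=\frac1N\sum_{B,k}\pi_{Bks}A_{Bk},\qquad F_s=\frac1N\sum_{B,k}\pi_{Bks}A_{Bk}\frac{v_{Bk}-w_s}{\Delta}.
$$
Condition on the covariates and folds. The estimates $v_{Bk}$ are then independent, and $\|A_{Bk}\|/N\le2\Lambda\ell/K$.

*Mixed regular blocks.* Regularity and $X_i^\top X_i\preceq\Lambda nI_d$ give $\mathbb E\|v_{Bk}-w_s\|\le C\Delta$. One block contributes to $F_s$ or $Q_s$ at most
$$
C\frac\ell K\prod_{k=1}^M\Big(1+\frac{\|v_{Bk}-w_s\|}{\Delta}\Big)
$$
in norm. This bound does not depend on $\theta$ and has mean $O(\ell/K)$. By (9), all mixed blocks together contribute $o_p(\eta)$.

*Pure regular blocks.* For such a block in cluster $a$, put $u_{Bk}=(v_{Bk}-w_a)/\Delta$. These vectors are independent and centered, and $\mathbb E\|u_{Bk}\|^2\le C\nu^2$. We have
$$
h_{st}(v_{Bl};\theta)=h_{st}(w_a;\theta)+\langle u_{Bl},\gamma_{st}\rangle,\qquad
\frac{v_{Bk}-w_s}{\Delta}=\frac{w_a-w_s}{\Delta}+u_{Bk},
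$$
where $\gamma_{st}=\Delta(\theta_s-\theta_t)/\|\theta_s-\theta_t\|^2$ has norm at most $2$. The values $h_{st}(w_a;\theta)$ are bounded, and
$$
|h_{st}(w_t;\theta)|\le2\delta,\qquad|h_{st}(w_s;\theta)-1|\le2\delta.
$$

Expand the products. For fixed $a$ and $k$, each entry of the contribution to $F_s$ or $Q_s$ is a linear combination of boundedly many sums
$$
Z=\frac1N\sum_B[A_{Bk}]_{pq}\prod_{l\in P}[u_{Bl}]_{p_l},\qquad P\subseteq[M].
$$
Here $B$ runs over the pure regular blocks of cluster $a$. The coefficients are bounded, and only they depend on $\theta$. No fold appears twice in a product.

If $P=\varnothing$, then $Z=O(1)$. Otherwise $Z$ is centered. There are at most $K/\ell$ blocks, so
$$
\mathbb EZ^2\le C\frac\ell K\nu^{2|P|}=C\eta^2\nu^{2|P|-2}.
$$
Thus $Z=O_p(\eta)$ for $|P|=1$, and $Z=o_p(\eta)$ for $|P|\ge2$. The terms of $F_s$ with $|P|\le1$ are as follows.

- Let $a\ne s$. The factor $h_{sa}(w_a;\theta)$ occurs twice in the coefficient when $P=\varnothing$, and at least once when $|P|=1$. These terms total $O(\delta^2)+\delta O_p(\eta)$.
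- Let $a=s$. Since $w_a-w_s=0$, only $P=\{k\}$ contributes. It gives $(1+O(\delta))N^{-1}\sum_BA_{Bk}u_{Bk}$.

Put $\xi_s=(N\Delta)^{-1}\sum_{i\in C_s}X_i^\top\varepsilon_i=O_p(\eta)$. For $a=s$, the sum $N^{-1}\sum_{B,k}A_{Bk}u_{Bk}$ is $\xi_s$ with $o_p(K)$ nodes omitted. The omitted set depends only on the covariates and folds, so its contribution has conditional second moment $o_p(\eta^2)$. Hence
$$
F_s=\xi_s+O(\delta^2)+\delta O_p(\eta)+o_p(\eta).
$$
In $Q_s$, the terms with $P=\varnothing$ have coefficient $1+O(\delta)$ for $a=s$ and $O(\delta^2)$ otherwise. Hence
$$
Q_s=\Sigma_s/N+O(\delta)+o_p(1).
$$

Now use $\hat w_s^{\rm or}-w_s=\Delta(\Sigma_s/N)^{-1}\xi_s$ and $\delta O_p(\eta)\le\delta^2+O_p(\eta^2)$. There are constants $C_2,\delta_0>0$ such that, with probability tending to one and uniformly over $\delta\le\delta_0$,
$$
\max_s\|\Phi_s(\theta)-\hat w_s^{\rm or}\|/\Delta\le C_2\delta^2+o_p(\eta). \tag{10}
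$$

**Step 4: Proof of ii).** Let $\chi_\tau=2C_2\delta(\theta^\tau)$. By (10), there is one random variable $\zeta=O_p(\eta)$ such that $\chi_{\tau+1}\le\max(\chi_\tau^2,\zeta)$ whenever $\delta(\theta^\tau)\le\delta_0$.

With probability tending to one, $\max(\chi_0,\zeta)\le\min(1/2,2C_2\delta_0)$. The iterates then stay in the range of (10), and $\chi_\tau\le\max(2^{-2^\tau},\zeta)$. Thus $\chi_{T-1}\le\max(1/N,\zeta)=O_p(\eta)$. One more application of (10) gives
$$
\hat w_s-\hat w_s^{\rm or}=o_p(\Delta\eta)=o_p(N^{-1/2}).
$$

Given the covariates, the vectors $\Sigma_s^{1/2}(\hat w_s^{\rm or}-w_s)$ are independent, each with covariance $\sigma^2I_d$. With probability tending to one, every leverage $x_{ij}^\top\Sigma_s^{-1}x_{ij}$ is at most $2L(n)/(c\lambda N)\to0$. Uniform integrability gives Lindeberg's condition, and (8) follows.

**Step 5: Raw labels at fixed centers.** Fix $A>0$ and deterministic centers with $\|\theta_s-w_s\|\le A\sigma/\sqrt N$ for all $s$. The raw labels computed from these centers are independent.

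For choice (4), multiplication gives
$$
g_a(u)g_a(-u)=1+\frac{a^4(u^2-1-a^2)^2}{4(1+a^2)^3}\ge1.
$$
Both factors are positive because their sum is positive. For choice (5) the product is $1$. Since $g_{-a}(u)=g_a(-u)$, we obtain $e_i(s,t)e_i(t,s)\ge1$. A node with $z_i=s$ can therefore be wrong only if $e_i(s,t)\ge1$ for some $t\neq s$.

Consider one observation $(x,y)$ at that node, and condition on $x$. Put
$$
\kappa_s=\frac{x^\top(\theta_s-w_s)}\sigma,\qquad\kappa_t=\frac{x^\top(\theta_t-w_t)}\sigma,\qquad\kappa=|\kappa_s|+|\kappa_t|,\qquad a^*=\frac{x^\top(w_t-w_s)}{2\sigma}.
$$
In (6) we then have $u=\varepsilon/\sigma-a-\kappa_s$ and $|a-a^*|\le\kappa/2$. For choice (4), the first two moments of $\varepsilon$ give
$$
\mathbb Eg_a(u)=\frac1{\sqrt{1+a^2}}\Big(1-\frac{a\kappa_s}{1+a^2}+\frac{a^2\kappa_s^2}{2(1+a^2)}\Big).
$$
For choice (5) with Gaussian errors, $\mathbb Eg_a(u)=\exp(-a^2/2-a\kappa_s)$.

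Let $\psi=\sqrt{2\varphi}$. For choice (4), the inequality $\log(1+a^2)\ge a^2/(1+a^2)$ shows that $|a|/(1+a^2)\le\psi(a)$ and that $\psi$ is 1-Lipschitz. For choice (5), $\psi(a)=|a|$. In both cases,
$$
\log\mathbb Eg_a(u)\le-\tfrac12\big(\psi(a)-|\kappa_s|\big)^2+\kappa_s^2\le-\Big(1-\frac1K\Big)\varphi(a^*)+3K\kappa^2.
$$
The second inequality uses $\big|\psi(a)-|\kappa_s|-\psi(a^*)\big|\le2\kappa$ and $(v+v')^2\ge(1-1/K)v^2-Kv'^2$.

The sum of $\kappa^2$ over the node's observations is at most $4\Lambda A^2/K$. Multiply the bounds over these observations, and average over the covariates using Jensen's inequality for the power $1-1/K$. Markov's inequality then shows that each raw label is wrong with probability at most
$$
p=S\exp\{12\Lambda A^2-(1-1/K)J\}.
$$
Since $K\ge2$ and $(\log b)/K\le1$, the hypothesis $J-\log b\to\infty$ implies $bp\to0$.

**Step 6: Proof of i).** By Theorem 2, repair at these fixed centers fails with probability at most $C_0bp+K(C_0bp)^{cK/2}$. This tends to zero, because $K\le2^K$.

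Fix $\epsilon>0$. By ii), there is an $A$ such that, with probability at least $1-\epsilon-o(1)$, all rounded centers are within $A\sigma/\sqrt N$ of their true values. The number of such grid configurations, including their orderings, is bounded along the sequence. A union bound over them shows that the actual procedure fails with probability at most $\epsilon+o(1)$. Since $\epsilon$ is arbitrary, i) follows. ∎

### D Proof of Theorem 3

**Part i).** Take $f=\lfloor b/2\rfloor$ free nodes, and divide the other nodes into two nearly equal stars, one for each cluster. Join every free node to both star centers. Every labeling of the free nodes has connected clusters and $f$ inter-cluster edges, so it satisfies Assumption 1 for large $K$. Give the free nodes independent uniform labels.

Let the coefficients be $-a$ and $a$, with $a=\Delta/2$. For choice (5), use Gaussian errors. For choice (4), let each response take the values $\pm\sqrt{1+a^2}$, with probabilities chosen to give the required mean. Its variance is then $1$.

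Let $P_1,P_2$ be the two laws of one node's data, and put $Y=\frac12\log(dP_2/dP_1)$. In both cases $\int\sqrt{dP_1\,dP_2}=e^{-J}$. The Bayes error for one free node is therefore
$$
q=\tfrac12\int\min(dP_1,dP_2)=\tfrac12e^{-J}\,\mathbb E_*e^{-|Y|},\qquad dP_*=e^J\sqrt{dP_1\,dP_2}.
$$
Under $P_*$, the variable $Y$ is either $\mathcal N(0,na^2)$, or $\operatorname{arsinh}(a)$ times a sum of $n$ independent fair signs. Its variance is at most $na^2\le CJ$, since $a$ is bounded.

By Chebyshev's inequality, $O(1+\sqrt J)$ unit intervals carry at least $3/4$ of its mass. By symmetry and unimodality, each carries no more mass than $[-1-a,1+a]$. Hence $q\ge c'e^{-J}/(1+\sqrt J)$ for a constant $c'>0$.

The hypothesis on $J$ now keeps $qf$ bounded away from zero. The free labels are independent under the posterior, so every estimator succeeds with average probability at most $(1-q)^f\le e^{-qf}$. ∎

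**Part ii).** We use the following fact. If a statistic $U$ converges in law to $\mu_0$ under $P$ and to $\mu_1$ under $Q$, where both limits are nondegenerate normal laws, then
$$
\liminf\mathbb E_P\Big(\frac{dQ}{dP}\Big)^2\ge\int\Big(\frac{d\mu_1}{d\mu_0}\Big)^2d\mu_0. \tag{11}
$$
To prove it, let $f=\min(d\mu_1/d\mu_0,A)$, which is bounded and continuous. Cauchy–Schwarz gives $(\mathbb E_Qf(U))^2\le\mathbb E_P(dQ/dP)^2\,\mathbb E_Pf(U)^2$. Since $\int f^2d\mu_0\le\int f\,d\mu_1$, the left side of (11) is at least $\int f\,d\mu_1$. Let $A\to\infty$.

Pass to a subsequence on which $\omega\le C_3$ and $K\rho$ is either bounded or divergent. Suppose that an estimator satisfies (8) on the graphs constructed below. The likelihood ratios depend only on the independent variables $\sqrt n\,\bar y_i\sim\mathcal N(\sqrt n\,w_{z_i},1)$.

*Case 1: $K\rho$ is bounded.* Take a path, with coefficients $0$ and $\Delta$. Cluster 1 consists of the first $\lfloor K/2\rfloor$ nodes under $P$, and the first $\lceil K/10\rceil$ under $Q$. Then $\mathbb E_P(dQ/dP)^2\le e^{K\rho}$ is bounded.

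The statistic $\sqrt N(\hat w_1+\hat w_2-\Delta)$ has centered normal limits with variances $4$ and $100/9$, respectively. The second variance exceeds twice the first, so the right side of (11) is infinite. This is a contradiction.

*Case 2: $K\rho\to\infty$.* We will offset a shift of $w_1$ by moving a random path of nodes into cluster 2. Set $g=\lceil1/\rho\rceil$, so that $1\le g\rho\le1+C_3$. Fix $a=e^{4(1+C_3)}$ and an integer $D\ge4a+1$. For a small constant $\kappa>0$, let $k=\lfloor\kappa\sqrt{K\rho}\rfloor$. Let $j$ be the least positive integer with $D^j\ge4ak$.

Build the graph as follows.

- There are $k$ layers of *cells*. A cell is a center with $g-1$ pendant leaves. The cells of each layer are indexed by the words of length $j$ over $D$ letters.
- Each center is joined to the $D$ centers in the next layer obtained by deleting its first letter and appending a letter.
- The remaining nodes form two stars with centers $o_1,o_2$. The second star has $\lfloor K/2\rfloor$ nodes.
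- The node $o_1$ is joined to every cell center. The node $o_2$ acts as a fixed word in layer $0$, and is joined to its $D$ successors.

The cells use $kD^jg\le4aD\kappa^2(1+C_3)K\le K/4$ nodes when $\kappa$ is small, so the construction is possible.

Under $P$, cluster 2 is the second star and has coefficient $\Delta$. The other $K_1=\lceil K/2\rceil$ nodes have coefficient $0$.

Fix $h>0$. A sequence of $k$ independent uniform letters defines a path $\gamma$ from $o_2$ through one cell in each layer. Under $Q_\gamma$, these cells move to cluster 2, and $w_1=-h/\sqrt{nK_1}$. Let $Q$ be the average of $Q_\gamma$ over $\gamma$.

These instances satisfy Assumption 1 for large $K$. Both clusters remain connected, only $kg=o(K)$ nodes move, and the shift in $w_1$ is $o(\Delta)$. There are at most $(2D+2)(k+1)$ boundary nodes. This is at most $b$ for small $\kappa$, because $b\ge\sqrt{K\rho/C_3}$.

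On the original cluster 1, the change in the mean of $(\sqrt n\,\bar y_i)$ is
$$
\mu_\gamma=-\frac h{\sqrt{K_1}}\mathbf 1+\Big(\sqrt\rho+\frac h{\sqrt{K_1}}\Big)\mathbf 1_\gamma,
$$
where $\mathbf 1_\gamma$ indicates the moved nodes. Eventually $h/\sqrt{K_1}\le\sqrt\rho$ and $kg\sqrt{\rho/K_1}\ge\kappa/2$. If $|\gamma\cap\gamma'|$ is the number of cells shared by two independent paths, then
$$
\langle\mu_\gamma,\mu_{\gamma'}\rangle\le h^2-\kappa h+4g\rho\,|\gamma\cap\gamma'|.
$$
Consequently,
$$
\mathbb E_P(dQ/dP)^2=\mathbb Ee^{\langle\mu_\gamma,\mu_{\gamma'}\rangle}\le e^{h^2-\kappa h}\,\mathbb Ea^{|\gamma\cap\gamma'|}.
$$

The two paths meet in a layer exactly when their last $j$ letters agree. They therefore meet in all of the layers $t_1<\dots<t_q$ with probability $\prod_iD^{-\min(j,\,t_i-t_{i-1})}$, where $t_0=0$. Summing over sets of layers,
$$
\mathbb Ea^{|\gamma\cap\gamma'|}\le\sum_{q\ge0}\Big(a\sum_{t=1}^kD^{-\min(j,t)}\Big)^q\le\sum_{q\ge0}\Big(\frac a{D-1}+\frac{ak}{D^j}\Big)^q\le2.
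$$

Finally, let $U=\sqrt{nK_1}\min(\hat w_1,\hat w_2)$. Since $\sqrt N\Delta\to\infty$, (8) implies that $U$ has limit $\mathcal N(0,1)$ under $P$. It has limit $\mathcal N(-h,1)$ along every sequence of laws $Q_\gamma$. That convergence is therefore uniform in $\gamma$, and holds under $Q$.

Now (11) gives $e^{h^2}\le2e^{h^2-\kappa h}$, which is false for $h>(\log2)/\kappa$. ∎
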